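# Max–min separability with a margin: sharp thresholds for the number of hyperplanes

Claude

*Autonomous unpublished manuscript*

Two disjoint sets of at most $N$ points each in a Euclidean space can be separated with the largest possible margin by a max–min of $N^2$ linear functions. If the margin is ignored, $2N$ linear functions suffice. We study the number of hyperplanes needed to keep a fixed fraction $c$ of the largest margin, in the worst case over all such sets in all dimensions. For $c>1/\sqrt2$ this number is asymptotic to $N^2/T$, where $T$ is an explicit integer depending on $c$. For each integer $k\ge2$, $O(N^{2-1/k})$ hyperplanes suffice if $c<\sqrt{(k-1)/(2k-1)}$ and do not suffice if $c$ exceeds this threshold. For every $c>0$, at least $N^{4/3-o(1)}$ hyperplanes are needed. The exact exponent for a given $c<1/\sqrt2$ is left open.

*Keywords:* Classification; Max–min separability; Margin; Lower bounds

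## 1. Introduction

A classification rule built from two training sets should have a short description, and it should keep its decisions when the training points are perturbed. For a piecewise linear rule, the first property is measured by the number of hyperplanes and the second by the margin. This article concerns the conflict between the two.

One hyperplane separates finite sets $A$ and $B$ when their convex hulls are disjoint, and it can be found by linear programming [1]. Astorino and Gaudioso [2] treated the case $\operatorname{co}A\cap B=\emptyset$ by means of a polyhedron. Bagirov [3] introduced max–min separability and proved that any two disjoint finite sets have this property. His construction uses $|A||B|$ hyperplanes. He remarks that many of them are often redundant, and he points to the number of hyperplanes as an important question.

If only the sign of the separating function matters, then $2|B|$ hyperplanes always suffice, because each point of $B$ can be enclosed in a thin slab, as in ref. [4]. Related counting and complexity results without a margin are given in refs. [5,6]. The margin of such slabs can be arbitrarily small compared with the distance between the sets. In contrast, the construction of ref. [3], carried out with perpendicular bisectors, attains the largest possible margin. Classifiers built from such bisectors are studied in ref. [7].

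In this article we ask how far the bound $|A||B|$ can be improved if a fraction $c$ of that margin must be kept. Let $L_c(N)$ be the number of hyperplanes needed in the worst case over all sets with $|A|,|B|\le N$ in all dimensions. As in ref. [3], a hyperplane is counted once for each minimum in which it occurs. We prove the following for fixed $c\in(0,1]$ and $N\to\infty$.

(i) If $T$ is a positive integer and $\frac12+\frac1{2(T+1)}\le c^2<\frac12+\frac1{2T}$, then $L_c(N)=(1+o(1))N^2/T$. If $c\ge\sqrt3/2$, then $L_c(N)=N^2$ exactly.

(ii) For an integer $k\ge2$ let

$$c_k=\sqrt{\frac{k-1}{2k-1}}.\tag{1}$$

Then $L_c(N)=O(N^{2-1/k})$ for $c<c_k$, and this bound fails by a power of $N$ for $c>c_k$.

(iii) If $c\le1/\sqrt2$, then $L_c(N)\ge N^{\max\{4/3,\ 1/(1-c^2)\}-o(1)}$.

Thus $o(N^2)$ hyperplanes suffice exactly when $c\le1/\sqrt2$. With $O(N^{3/2})$ hyperplanes one can guarantee every fraction of the margin below $1/\sqrt3$ and none above it. A linear number of hyperplanes guarantees no positive fraction.

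We know of no earlier subquadratic upper bound or superlinear lower bound for $L_c(N)$. Learning a single polyhedron with a margin is studied in refs. [8,9], and the size of neural networks that fit data robustly in refs. [10,11]. The closest analogue of the quadratic lower bound that we know is due to Andoni and Zhang [12]: Euclidean spanners of stretch below $\sqrt2$ may need quadratic size, even with Steiner points.

Our upper bounds combine the double counting of Kővári, Sós and Turán [13] with an estimate of Jung type (compare [14,15]), which we prove by Maurey's sampling argument [16]. The exponent $4/3$ comes from Elekes's grid of points and lines [17], taken over a polynomial ring and then embedded in a Euclidean space.

Section 2 fixes the notation, and section 3 defines the margin and describes it in terms of convex hulls. Sections 4 and 5 contain the upper and lower bounds. They are combined in section 6, and section 7 states what remains open.

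## 2. Preliminaries

### 2.1 *Max–min separability*

Throughout, $A,B\subset\mathbb R^n$ are nonempty disjoint sets with $m$ and $p$ points. The norm is Euclidean, balls are closed, $d(X,Y)$ is the distance between sets, and $\delta=d(A,B)$.

Hyperplanes $\{x^j,y_j\}$, $j=1,\dots,l$, and a partition of $\{1,\dots,l\}$ into nonempty sets $J_1,\dots,J_r$ define the function

$$\varphi(z)=\max_{1\le i\le r}\ \min_{j\in J_i}\psi_j(z),\qquad \psi_j(z)=\langle x^j,z\rangle-y_j.\tag{2}$$

It separates the sets if it is negative on $A$ and positive on $B$. The error function of ref. [3] can be written as

$$f(x,y)=\frac1m\sum_{a\in A}\max\{0,1+\varphi(a)\}+\frac1p\sum_{b\in B}\max\{0,1-\varphi(b)\}.$$

If $\langle u,\cdot\rangle$ is injective on $A\cup B$ and $\varepsilon>0$ is small, then

$$\max_{b\in B}\ \min\{\varepsilon+\langle u,z-b\rangle,\ \varepsilon-\langle u,z-b\rangle\}$$

separates the sets with $2p$ hyperplanes. This is the slab construction mentioned above.

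### 2.2 *Variance and radius*

The *radius* of a finite set or tuple is the radius of the smallest ball containing it. Let points $z^1,\dots,z^s$ have weights $\mu_i\ge0$ with sum one, and put $\bar z=\sum_i\mu_iz^i$. Their *variance* is

$$v=\sum_i\mu_i\|z^i-\bar z\|^2=\frac12\sum_{i,j}\mu_i\mu_j\|z^i-z^j\|^2.\tag{3}$$

For every $z\in\mathbb R^n$,

$$\sum_i\mu_i\|z^i-z\|^2=\|\bar z-z\|^2+v.\tag{4}$$

If the points have radius $R$ and diameter $\Delta$, then equations (3), (4) and the inequality $\sum_i\mu_i^2\ge1/s$ give

$$v\le R^2,\qquad v\le\frac{s-1}{2s}\Delta^2.\tag{5}$$

## 3. Max–min separability with a margin

**DEFINITION 1** *Let $0<c\le1$. The function* (2) *separates $A$ and $B$ with relative margin $c$ if $\|x^j\|\le1$ for all $j$ and*

$$\varphi(a)\le-\frac{c\delta}2\quad\forall a\in A,\qquad \varphi(b)\ge\frac{c\delta}2\quad\forall b\in B.$$

*The least $l$ for which such a function exists is denoted by $l_c(A,B)$. The maximum of $l_c(A,B)$ over all $n$ and all $A,B\subset\mathbb R^n$ with $m,p\le N$ is denoted by $L_c(N)$.*

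Both quantities are nondecreasing in $c$, and $l_c(A,B)$ does not change when the sets are rescaled together.

*Remark 1* The function $\varphi$ in Definition 1 is 1-Lipschitz. Hence $c>1$ is impossible, and moving a training point by less than $c\delta/2$ does not change its class. Multiplying $\varphi$ by $2/(c\delta)$ shows that $l_c(A,B)$ is the least $l$ for which, for some partition, the error function has a zero with all $\|x^j\|\le2/(c\delta)$.

For $A'\subset A$ and $B'\subset B$, we call the pair $(A',B')$ *wide* if $d(\operatorname{co}A',\operatorname{co}B')\ge c\delta$. A pair with an empty member is regarded as wide. The next statement adapts the construction in ref. [3, Proposition 4] to margins.

**PROPOSITION 1** *The number $l_c(A,B)$ is the least $l$ for which there are a partition $J_1,\dots,J_r$ of $\{1,\dots,l\}$ and sets $B_1,\dots,B_r\subset B$ and $A_1,\dots,A_l\subset A$ such that*

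(i) *the sets $B_i$ cover $B$;*

(ii) *for each $i$, the sets $A_j$, $j\in J_i$, cover $A$;*

(iii) *the pair $(A_j,B_i)$ is wide whenever $j\in J_i$.*

*Proof* Necessity: Given $\varphi$ as in Definition 1, put

$$B_i=\Big\{b\in B:\min_{j\in J_i}\psi_j(b)\ge c\delta/2\Big\},\qquad A_j=\{a\in A:\psi_j(a)\le-c\delta/2\}.$$

Conditions (i) and (ii) restate the inequalities for $\varphi$. For $j\in J_i$, the inequalities for $\psi_j$ extend to $\operatorname{co}A_j$ and $\operatorname{co}B_i$. Since $\|x^j\|\le1$, condition (iii) follows.

Sufficiency: Discard every empty $B_i$ together with $J_i$, and every empty $A_j$. For $j\in J_i$, take the perpendicular bisector of a shortest segment between $\operatorname{co}A_j$ and $\operatorname{co}B_i$, and let $\psi_j$ be the signed distance to it, positive on $B_i$. Then $\psi_j\le-c\delta/2$ on $A_j$ and $\psi_j\ge c\delta/2$ on $B_i$. By (i) and (ii), the function (2) has relative margin $c$. ■

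We call the sets $B_i$ *groups*. Taking all the sets to be singletons gives the bound of ref. [3].

**COROLLARY 1** *For every $c\in(0,1]$ we have $l_c(A,B)\le mp$.*

*Remark 2* For fixed $c<1$ there are $2^{O(n)}$ unit vectors such that every unit vector has scalar product at least $c$ with one of them. Sorting the directions of $a-b$ accordingly gives $l_c(A,B)\le2^{O(n)}p$. A lower bound $N^{1+\varepsilon}$ therefore requires dimension $\Omega(\log N)$.

The following two statements are used for the upper and the lower bounds, respectively.

**PROPOSITION 2** *Let $\delta=1$, and let $B'\subset B$ have $s\ge1$ points, radius $R$ and diameter $\Delta$. If*

$$\min\Big\{R^2,\ \frac{s-1}{2s}\Delta^2\Big\}\le1-c^2,$$

*then $(\{a\},B')$ is wide for every $a\in A$. Thus $B'$ can serve as a group with $m$ hyperplanes.*

*Proof* Let $\bar z$ be a convex combination of the points of $B'$. Equation (4) with $z=a$ and inequalities (5) give $\|\bar z-a\|^2\ge1-v\ge c^2$. ■

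**PROPOSITION 3** *Let $t,s,D>0$ and assume that*

(i) *every $B'\subset B$ with $d(A,\operatorname{co}B')\ge c\delta$ has at most $t$ points;*

(ii) *for every $b\in B$ there is a set $A(b)\subset A$ of at least $D$ points such that $|A'|\le s$ whenever $A'\subset A(b)$ and $(A',\{b\})$ is wide.*

*Then $l_c(A,B)\ge pD/(ts)$.*

*Proof* Take sets as in Proposition 1. Every nonempty group satisfies $d(A,\operatorname{co}B_i)\ge c\delta$, so there are at least $p/t$ nonempty groups. If $b\in B_i$, the sets $A_j\cap A(b)$, $j\in J_i$, cover $A(b)$ and have at most $s$ points each. Hence $|J_i|\ge D/s$. ■

## 4. Upper bounds

Proposition 2 saves hyperplanes where many points of $B$ lie close together. We now obtain a different saving where they do not. The geometry of $B$ alone then provides hyperplanes that cut off many points of $A$ at once.

### 4.1 *One hyperplane for many points*

**PROPOSITION 4** *Let $k\ge2$ be an integer and let $\rho,\sigma>0$ satisfy*

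$$\rho^2<\frac{k-1}{k}\sigma^2.\tag{6}$$

*There is $\gamma\in(0,1/2)$, depending only on $k,\rho,\sigma$, with the following property. If $X\subset\mathbb R^n$ is finite and nonempty, and no ball of radius $\sigma$ contains more than $\gamma|X|$ of its points, then at least $\gamma|X|^k$ tuples in $X^k$ have radius at least $\rho$.*

*Proof* By (6), we can choose $\gamma\in(0,1/2)$ so that

$$\frac{k-1}k(1-2\gamma)\sigma^2>(1+2^{k+2}\gamma)\rho^2.\tag{7}$$

Suppose that fewer than $\gamma|X|^k$ tuples have radius at least $\rho$. Every tuple whose first two entries are more than $2\rho$ apart is among them. Hence fewer than $\gamma|X|^2$ ordered pairs are that far apart. It follows that some ball of radius $2\rho$ contains a set $Y\subset X$ with $|Y|\ge|X|/2$.

At most $2\gamma|Y|$ points of $Y$ lie within distance $\sigma$ of its centroid. The variance $v$ of $Y$ with equal weights is therefore at least $(1-2\gamma)\sigma^2$.

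Draw $k$ points of $Y$ uniformly and independently, and give each the weight $1/k$. By equation (3), their expected variance is $(k-1)v/k$. Their radius never exceeds $2\rho$, and it is less than $\rho$ except with probability at most $2^k\gamma$. By (5), the expected variance is at most $\rho^2+4\rho^2\cdot2^k\gamma$. This contradicts (7). ■

**PROPOSITION 5** *Let $k,\rho,\sigma,\gamma$ be as in Proposition 4, let $m,p\le N$, and let $t\ge1$. Assume that every ball of radius $\sigma$ contains at most $t$ points of a set $B_0\subset B$. If $E\subset A\times B_0$ and $|E|\ge2tN/\gamma$, then there are $b\in B_0$ and $A'\subset A$ such that*

$$A'\times\{b\}\subset E,\qquad d(b,\operatorname{co}A')\ge\rho,\qquad |A'|\ge\frac{\gamma}{k2^k}\cdot\frac{|E|^k}{N^{2k-1}}.\tag{8}$$

*Proof* Put $X_a=\{b:(a,b)\in E\}$. The points $a$ with $|X_a|\ge t/\gamma$ account for at least half of $E$, and Proposition 4 applies to each of these sets $X_a$. By convexity, the sum of $\gamma|X_a|^k$ over these points is at least $\gamma(|E|/2)^k/N^{k-1}$.

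There are at most $N^k$ tuples in $B_0^k$. Hence some tuple $(b^1,\dots,b^k)$ of radius at least $\rho$ belongs to $X_a^k$ for at least $\gamma(|E|/2)^k/N^{2k-1}$ points $a$. Consider its farthest-point cells

$$F_i=\{z\in\mathbb R^n:\|z-b^i\|\ge\|z-b^j\|,\ j=1,\dots,k\},\qquad i=1,\dots,k.$$

They are convex and cover $\mathbb R^n$. For $z\in F_i$, the ball with centre $z$ and radius $\|z-b^i\|$ contains the whole tuple. Thus $\|z-b^i\|\ge\rho$ throughout $F_i$.

Some cell $F_i$ contains at least a fraction $1/k$ of the points $a$ found above. Let $A'$ consist of these points and put $b=b^i$. ■

### 4.2 *Margins below $1/\sqrt2$*

**PROPOSITION 6** *If $k\ge2$ is an integer and $0<c<c_k$, then $L_c(N)\le CN^{2-1/k}$, where $C$ depends only on $c$ and $k$.*

*Proof* Let $\delta=1$ and $m,p\le N$. Put $\rho=c$ and $\sigma=\sqrt{1-c^2}$. By (1), the condition $c<c_k$ is equivalent to (6). Let $\gamma$ be given by Proposition 4, and set

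$$t=\sqrt N,\qquad M=N^{2-1/k}\ge tN.$$

As long as some ball of radius $\sigma$ contains more than $t$ of the remaining points of $B$, make these points a group and remove them. This creates at most $\sqrt N$ groups. By Proposition 2, they need at most $N^{3/2}\le M$ hyperplanes in total.

Let $B_0$ be the set that remains, and make each of its points a group. By Proposition 1, it suffices to cover $A\times B_0$ by $O(M)$ sets $A'\times\{b\}$ for which $(A',\{b\})$ is wide. Start with $E=A\times B_0$. While $|E|\ge2M/\gamma$, take such a set from Proposition 5 and delete it from $E$.

For an integer $i\ge0$, consider the steps that begin with $2^iM\le|E|<2^{i+1}M$. Since $M^k=N^{2k-1}$, each of them deletes at least $\gamma2^{ik}/(k2^k)$ pairs. Together they delete fewer than $2^{i+1}M$ pairs. Their number is therefore at most

$$\frac{k2^{k+1}}{\gamma}\,2^{-i(k-1)}M.$$

Since $k\ge2$, the sum over $i$ is $O(M)$. Fewer than $2M/\gamma$ pairs are left at the end, and we cover them one at a time. ■

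### 4.3 *Margins above $1/\sqrt2$*

In this range we apply Proposition 5 with $\rho=1/\sqrt2$ and then increase the distance by passing to a small subset of $A'$.

**PROPOSITION 7** *Let $T\ge2$ be an integer and $\frac12<c^2<\frac12+\frac1{2T}$. There is $K=K(c,T)$ such that the following holds when $\delta=1$. If $b\in B$, $A'\subset A$, $|A'|\ge K$ and $d(b,\operatorname{co}A')\ge1/\sqrt2$, then some $T$ points of $A'$ form a wide pair with $\{b\}$.*

*Proof* We may assume that $b=0$. There is a unit vector $u$ with $\langle u,a\rangle\ge1/\sqrt2$ for all $a\in A'$. Let $\tilde a$ denote the component of $a$ orthogonal to $u$, and put

$$\eta=\frac12+\frac1{2T}-c^2\in\Big(0,\frac1{2T}\Big).$$

Call distinct points $a,a'\in A'$ *opposed* if $\langle\tilde a,\tilde a'\rangle<-\eta\|a\|\|a'\|$. For $s$ pairwise opposed points we have

$$0\le\Big\|\sum\frac{\tilde a}{\|a\|}\Big\|^2\le s-\eta s(s-1),$$

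so $s\le1+1/\eta$. If $K$ is large enough, Ramsey's theorem therefore gives points $a^1,\dots,a^T\in A'$, no two of which are opposed. They satisfy

$$\langle a^i,a^j\rangle\ge\tfrac12-\eta\|a^i\|\|a^j\|,\qquad i\ne j.$$

Take weights $\mu_i\ge0$ with sum one, and put $q=\sum_i\mu_i^2$ and $S=\sum_i\mu_i^2\|a^i\|^2$. Then $S\ge q\ge1/T$, because $\|a^i\|\ge1$. Also $(\sum_i\mu_i\|a^i\|)^2\le TS$. Consequently,

$$\Big\|\sum_i\mu_ia^i\Big\|^2\ge S+\frac{1-q}2-\eta TS\ge\frac12+\Big(\frac12-\eta T\Big)q\ge\frac12+\frac1{2T}-\eta=c^2.\qquad■$$

**PROPOSITION 8** *Let $T\ge2$ be an integer and $\frac12<c^2<\frac12+\frac1{2T}$. Then $L_c(N)\le N^2/T+O(N^{2-\varepsilon})$ for some $\varepsilon=\varepsilon(c,T)>0$.*

*Proof* Let $\delta=1$ and $m,p\le N$. Define $\Delta>1$ by $\Delta^2=2T(1-c^2)/(T-1)$. Choose $\sigma>0$ with $1<2\sigma^2<\Delta^2$, put $\rho=1/\sqrt2$, and choose $k$ so that (6) holds.

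Remove $T$-point subsets of diameter at most $\Delta$ from $B$ as long as possible, and let $B_0$ be the remainder. By Proposition 2, the removed sets can serve as groups with $m(p-|B_0|)/T$ hyperplanes in total.

Fix an integer $s$ with $\frac{s-1}{2s}\Delta^2>\sigma^2$. By (3) and (5), no ball of radius $\sigma$ contains $s$ points with all mutual distances greater than $\Delta$. Moreover, $B_0$ does not contain $T$ points with all mutual distances at most $\Delta$. By Ramsey's theorem, every ball of radius $\sigma$ contains at most $t$ points of $B_0$, where $t$ depends only on $c$ and $T$.

Make each point of $B_0$ a group, and start with $E=A\times B_0$. For a sufficiently large constant $C$, Proposition 5 gives $|A'|\ge K$ whenever $|E|\ge CN^{2-1/k}$. Proposition 7 then allows us to delete $T$ pairs from $E$ using one hyperplane. When $|E|<CN^{2-1/k}$, we cover the remaining pairs singly. The total number of hyperplanes is at most

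$$\frac{m(p-|B_0|)}T+\frac{m|B_0|}T+CN^{2-1/k}\le\frac{N^2}T+CN^{2-1/k}.\qquad■$$

## 5. Lower bounds

### 5.1 *Two orthogonal simplices*

**PROPOSITION 9** *If $T\ge1$ is an integer and $\frac12+\frac1{2(T+1)}\le c^2\le1$, then $L_c(N)\ge N^2/T$.*

*Proof* The case $N=1$ is trivial. For $N\ge2$, let $A$ and $B$ be the vertex sets of two regular simplices in orthogonal subspaces, each with $N$ vertices, centre $0$ and radius $1/\sqrt2$. Then $\delta=1$. Distinct vertices of one simplex have a negative scalar product. The centroid of $s$ of them therefore has squared norm at most $1/(2s)$, with strict inequality if $s\ge2$.

Suppose that $(A',B')$ is wide, where $|A'|=s$, $|B'|=t$ and $st\ge T+1$. Comparing the two centroids gives

$$c^2<\frac1{2s}+\frac1{2t}\le\frac12+\frac1{2st}\le\frac12+\frac1{2(T+1)},$$

a contradiction. Thus each of the $l$ sets $A_j\times B_i$, $j\in J_i$, in Proposition 1 has at most $T$ elements. These sets cover $A\times B$. ■

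### 5.2 *A Gaussian example*

The next example shows that none of the constants $c_k$ in Proposition 6 can be increased. One point of $A$ keeps the groups small, and the other points make every group expensive.

**PROPOSITION 10** *Let $0<c\le1/\sqrt2$ and $\varepsilon>0$. For all sufficiently large $N$ there are sets $A$ and $B$ of $N$ points each, in dimension $O(\log N)$, such that*

$$l_c(A,B)\ge N^{1/(1-c^2)-\varepsilon}.$$

*Proof* Fix $\sigma>0$ with $1-c^2<\sigma^2<1$. Since $c^2\le1/2$, we have $\sigma>c$. Fix also $\eta\in(0,c^2/\sigma^2)$, and define positive numbers $\beta,\theta,\tau$ by

$$\beta^2=\sigma^2-c^2,\qquad 2\theta=\sigma^2+c^2-1,\qquad \tau^2=\frac{\beta^2}{2(1+\eta)\ln N}.$$

Let $n=\lceil C\ln N\rceil$, where $C>\max\{4/\theta^2,\ 32/\beta^2\}$ is a constant.

Choose $N$ points of $\{\pm\sigma/\sqrt n\}^n$ whose pairwise scalar products are at most $\theta$, and let $B$ consist of them. Such points exist, because by Hoeffding's inequality two independent uniform points violate the condition with probability at most $e^{-n\theta^2/2}<N^{-2}$. They have norm $\sigma$, and they are distinct because $\theta<\sigma^2$.

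Let $g^1,\dots,g^{N-1}$ be independent standard Gaussian vectors in $\mathbb R^n$. Put $a^i=\tau g^i$ and

$$A(b)=\{a^i:\langle a^i,b\rangle\ge\beta^2\},\qquad b\in B.$$

The points $a^i$ are almost surely distinct. We claim that the following hold with probability tending to one:

(a) $\|a^i\|\ge2$ for all $i$;

(b) the centroid of any $n$ of the points $a^i$ has norm less than $\beta$;

(c) $|A(b)|\ge N^{c^2/\sigma^2-\eta}$ for all $b\in B$.

For (a), a standard Gaussian vector $g$ satisfies $\Pr(\|g\|^2\le n/2)\le e^{-n/16}\le N^{-2}$, while $\tau^2n/2\ge\beta^2C/8\ge4$.

For (b), each such centroid is distributed as $\tau g/\sqrt n$. Its norm is at least $\beta$ exactly when $\|g\|^2\ge2(1+\eta)n\ln N$. We have

$$\mathbb E\exp\frac{\|g\|^2}{2(1+\eta)}=(1+1/\eta)^{n/2},$$

so by Markov's inequality this event has probability at most $(1+1/\eta)^{n/2}N^{-n}$. There are at most $N^n/n!$ centroids, and $(1+1/\eta)^{n/2}/n!\to0$.

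For (c), the variable $\langle a^i,b\rangle$ is centred normal with variance $\tau^2\sigma^2$. Hence

$$\Pr\big(a^i\in A(b)\big)=N^{-(1+\eta)\beta^2/\sigma^2+o(1)}.$$

Since $\beta^2/\sigma^2=1-c^2/\sigma^2<1$, the mean of $|A(b)|$ is at least $2N^{c^2/\sigma^2-\eta}$ for large $N$. This is a positive power of $N$, so Chernoff's inequality and a union bound over $B$ give (c).

Fix points satisfying (a)–(c). Embed $\mathbb R^n$ in $\mathbb R^{n+1}$ with last coordinate zero, and let $A$ consist of these points and

$$a^0=(0,\dots,0,\sqrt{1-\sigma^2}).$$

The point $a^0$ is at distance $1$ from every point of $B$. By (a), $\delta=1$.

We now apply Proposition 3. The squared distance from $a^0$ to the centroid of $t$ points of $B$ is at most

$$1-\sigma^2+\frac1t+\theta=c^2-\theta+\frac1t.$$

Thus condition (i) holds with the bound $1/\theta$. If $z$ is the centroid of $n$ points of $A(b)$, then (b) gives

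$$\|z-b\|^2=\|z\|^2-2\langle z,b\rangle+\sigma^2<\beta^2-2\beta^2+\sigma^2=c^2.$$

Thus condition (ii) holds with $s=n$, and

$$l_c(A,B)\ge\frac\theta n\,N^{1+c^2/\sigma^2-\eta}.$$

The exponent tends to $1/(1-c^2)$ as $\sigma^2\to1-c^2$ and $\eta\to0$. Choosing these two constants in terms of $c$ and $\varepsilon$ completes the proof. ■

### 5.3 *Arbitrarily small margins*

The exponent in Proposition 10 tends to $1$ as $c\to0$. Nevertheless, a nearly linear number of hyperplanes is insufficient for every fixed $c>0$.

**PROPOSITION 11** *Let $0<c\le1$ and $\varepsilon>0$. Then $L_c(N)\ge N^{4/3-\varepsilon}$ for all sufficiently large $N$.*

*Proof* Fix integers $h>1/(3\varepsilon)$ and $w\ge4h/c^2$. Let $Q\ge2w$ be a large prime, let $\mathbb F$ be the field with $Q$ elements, and let $P_d$ be the set of polynomials over $\mathbb F$ of degree less than $d$.

For a function $\omega:\mathbb F\to\mathbb F$ and $u\in P_h$, put

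$$Z_u=\{\xi\in\mathbb F:\omega(\xi)=u(\xi)\},\qquad U=\{u\in P_h:|Z_u|=w\}.$$

If $\omega$ is uniformly random, each $u$ belongs to $U$ with probability

$$\binom Qw Q^{-w}\Big(1-\frac1Q\Big)^{Q-w},$$

which tends to $1/(e\,w!)$ as $Q\to\infty$. For large $Q$ we can therefore fix $\omega$ with $|U|\ge Q^h/(3\,w!)$.

We identify a subset of $\mathbb F\times\mathbb F$ with its indicator vector in $\mathbb R^{Q^2}$. Let $A$ consist of the origin and the vectors

$$a_{\alpha,\beta}=\{(\xi,\ \alpha(\xi)+\beta(\xi)\omega(\xi)):\xi\in\mathbb F\},\qquad \alpha\in P_{2h},\ \beta\in P_h.$$

Let $B$ consist of the vectors

$$b_{u,g}=\{(\xi,g(\xi)):\xi\in Z_u\},\qquad u\in U,\ g\in P_{2h}.$$

We have $\|b_{u,g}\|^2=w$ and $\|a_{\alpha,\beta}-b_{u,g}\|^2\ge Q-w\ge w$. Hence $\delta^2=w$.

If $u\ne u'$, then $|Z_u\cap Z_{u'}|<h$, since $u=u'$ on this intersection. Distinct polynomials in $P_{2h}$ agree at fewer than $2h$ points. So any two vectors $b_{u,g}$ with different index pairs have scalar product less than $2h$. In particular, they are distinct, and $p=|U|Q^{2h}$. The centroid of $t$ of them has squared norm at most

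$$\frac wt+2h\le\Big(\frac1t+\frac{c^2}2\Big)\delta^2.$$

Since $0\in A$, condition (i) of Proposition 3 holds with the bound $2/c^2$.

For $b=b_{u,g}$ define

$$A(b)=\{a_{g-\beta u,\,\beta}:\beta\in P_h\}.$$

This is a subset of $A$ because $g-\beta u\in P_{2h}$. Its members are the graphs of the functions $g+\beta(\omega-u)$, all of which coincide with $g$ on $Z_u$. Outside $Z_u$, the functions corresponding to $\beta\ne\beta'$ agree only at roots of $\beta-\beta'$.

It follows that the vectors $a_{g-\beta u,\beta}-b$ have squared norm $Q-w$ and pairwise scalar products less than $h$. In particular, $|A(b)|=Q^h$. The centroid $z$ of $s$ points of $A(b)$ satisfies

$$\|z-b\|^2\le\frac Qs+h.$$

If these points form a wide pair with $\{b\}$, the left side is at least $c^2w\ge4h$, and so $s\le Q$. Proposition 3 now gives

$$l_c(A,B)\ge\frac{c^2}2\,p\,Q^{h-1}\ge\frac{c^2}{6\,w!}\,Q^{4h-1}.$$

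Both sets have at most $Q^{3h}+1$ points. For large $N$, Bertrand's postulate provides a prime $Q$ between $\frac12(N-1)^{1/(3h)}$ and $(N-1)^{1/(3h)}$. Thus $L_c(N)=\Omega(N^{4/3-1/(3h)})$, and the choice of $h$ completes the proof. ■

## 6. Sharp thresholds

Statement (iii) of the introduction follows from Propositions 10 and 11. The other statements are obtained as follows.

**COROLLARY 2** *If $\sqrt3/2\le c\le1$, then $L_c(N)=N^2$. If $T\ge2$ is an integer and*

$$\frac12+\frac1{2(T+1)}\le c^2<\frac12+\frac1{2T},$$

*then $L_c(N)=(1+o(1))N^2/T$.*

*Proof* Proposition 9 gives the lower bounds. Corollary 1 and Proposition 8 give the upper bounds. ■

**COROLLARY 3** *Let $k\ge2$ be an integer. If $0<c<c_k$, then $L_c(N)=O(N^{2-1/k})$. If $c_k<c\le1$, then $L_c(N)\ge N^{2-1/k+\varepsilon}$ for some $\varepsilon>0$ and all large $N$.*

*Proof* The first part is Proposition 6. For the second, put $c'=\min\{c,1/\sqrt2\}$. Then $c'>c_k$, and

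$$\frac1{1-c'^2}>\frac1{1-c_k^2}=2-\frac1k.$$

Apply Proposition 10 to $c'$ and use $L_c(N)\ge L_{c'}(N)$. ■

**COROLLARY 4** *We have $L_c(N)=o(N^2)$ if and only if $c\le1/\sqrt2$. We have $L_c(N)=O(N^{2-\varepsilon})$ for some $\varepsilon>0$ if and only if $c<1/\sqrt2$.*

*Proof* For $c>1/\sqrt2$ the growth is quadratic by Corollary 2. For $c<1/\sqrt2$, Proposition 6 applies with some $k$, since $c_k\to1/\sqrt2$. For $c=1/\sqrt2$, monotonicity and Corollary 2 give $\limsup L_c(N)/N^2\le1/T$ for every $T$, while Proposition 10 gives $L_c(N)\ge N^{2-o(1)}$. ■

## 7. Conclusions

The $|A||B|$ hyperplanes of Bagirov's construction can be reduced to a linear number, but in the worst case this sacrifices all but a vanishing fraction of the margin. For two sets of $N$ points in unrestricted dimension, no saving can be guaranteed at relative margin $\sqrt3/2$ or more. Between $1/\sqrt2$ and $\sqrt3/2$, the guaranteed saving is asymptotically an integer factor, which we have determined. Below $1/\sqrt2$ it is a power of $N$, and the threshold for a saving of order $N^{1/k}$ is exactly $\sqrt{(k-1)/(2k-1)}$ for every $k\ge2$. By Remark 1, the same bounds describe how many hyperplanes are needed to make the error function vanish when the norms of the normal vectors are bounded.

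We have not determined the exponent of $L_c(N)$ for a given $c<1/\sqrt2$. The upper and lower exponents have the same limit as $c$ increases to any $c_k$, but they differ elsewhere. In particular, for $c<1/\sqrt3$ the bounds are $N^{4/3-o(1)}$, or slightly more, and $O(N^{3/2})$. It remains open whether the lower exponent $\max\{4/3,\ 1/(1-c^2)\}$ is always the true one.
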